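# Testing of Clustering with Spare Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Dar, Parnas and Ron showed that a sample of size independent of $|X|$ can tell whether a set $X\subset\mathbb R^d$ splits into $k$ clusters of diameter at most $b$, or is $\epsilon$-far from splitting into $k$ clusters of diameter at most $(1+\beta)b$. They also showed that for $d\ge2$ the slack $\beta$ is necessary. We ask whether *spare clusters* can take its place.

We prove that every norm has an integer $\tau$ for which $k$ clusters can be tested against $k'$ clusters, with no slack, if and only if $k'\ge\tau k$. In Euclidean space $\tau=2$ exactly when $d$ is 2 or 3, and $\tau$ grows faster than any polynomial in $d$. For the worst norm, $\tau$ is $2^d$ up to a factor $O(d\log d)$. We also determine how much one spare cluster helps when $k=1$. The optimal exponent of $1/\beta$ in the sample size is $(d-2)/4$ in every dimension $d\ge2$ except $d=3$, where it is $0$.

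## 1 Introduction

Call a set $X$ of $n$ points in $\mathbb R^d$ *$(k,b)$-clusterable* if it is a union of $k$ sets of diameter at most $b$. Call it *$\epsilon$-far* from this property if deleting at most $\epsilon n$ points never yields the property. Alon, Dar, Parnas and Ron [1] gave an algorithm that distinguishes $(k,b)$-clusterable sets from sets that are $\epsilon$-far from $(k,(1+\beta)b)$-clusterable, using a sample whose size does not depend on $n$. They proved that already for $k=1$ the sample must have size $\Omega(\beta^{-(d-1)/4})$, and size $\Omega(\sqrt n)$ if $\beta=0$.

This formulation relaxes the diameter and the number of points covered, but keeps the number of clusters fixed. Their hard instance consists of antipodal pairs on a sphere, and a single additional cluster suffices to cover it. We therefore ask what happens if the algorithm must reject only those sets that are $\epsilon$-far from $(k',(1+\beta)b)$-clusterable, where $k'\ge k$. We call such an algorithm a *$(k,k')$-tester*. How large must $k'$ be for the slack to become unnecessary? What is gained when $k'$ is smaller than that?

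A first answer comes from Borsuk's problem. A cluster of diameter slightly above $b$ can be cut into three clusters of diameter at most $b$ in the plane, and into four in space. Hence $k'=3k$ and $k'=4k$ suffice in these dimensions. Neither bound is optimal.

**Our Results.** Our algorithms have one-sided error. Our lower bounds hold for adaptive algorithms with two-sided error.

1. For the $L_2$ metric and $d\le3$, we give a $(k,2k)$-tester for $\beta=0$. Its sample has size $\tilde O(k^2/\epsilon^2)$, and the optimal size $O(1/\epsilon)$ when $k=1$. For $d=2,3$, no bounded sample suffices if $2k$ is replaced by $2k-1$.

2. For the $L_2$ metric and $d\ge4$, we give a $(1,2)$-tester with a sample of size $O(\beta^{-(d-2)/4}/\epsilon)$. We prove a lower bound of $\Omega(\beta^{-(d-2)/4+\eta}/\epsilon)$ for every $\eta>0$ and all sufficiently small $\epsilon$.

3. For every norm there is an integer $\tau$ such that a bounded sample suffices for $\beta=0$ if and only if $k'\ge\tau k$. Under the $L_2$ metric, $\tau$ lies between the Borsuk number of finite sets in dimension $\lfloor d/2\rfloor$ and the Borsuk number in dimension $d$. The largest $\tau$ over all norms lies between $2^{d-3}+1$ and $O(2^dd\log d)$.

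4. Spare clusters can also remove the exponential dependence on $d$. Under the $L_2$ metric and for $\beta=0$, the ratio $k'/k$ needed for a sample of size polynomial in $d$ is $2^{d/2+o(d)}$.

**Techniques.** Item 1 rests on a geometric inequality: if only $e$ pairs of a set in $\mathbb R^3$ are more than $b$ apart, then deleting $77\sqrt e$ points makes the set $(2,b)$-clusterable. We prove it by rounding a fractional cover of the odd cycles formed by these pairs. In higher dimensions we instead cut in a random direction.

For the lower bound in Item 2 we pack many odd polygons that do not interfere with one another. The packing is built recursively, like a Cantor set. Each step uses a collision-free motion that takes a configuration of points in $\mathbb R^{d-2}$ to its negative. Such a motion does not exist on a line, which explains why $d=3$ is exceptional.

**Perspective.** The number $\tau$ is a Borsuk number for sets in which *almost* all pairs are close. We determine it under the $L_2$ metric only for $d\le3$. By Item 3, its growth is tied to that of the Borsuk numbers. We do not claim that our sample sizes are optimal for $k>1$.

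**Other Related Work.** Czumaj and Sohler [4] improved the upper bound of [1] to roughly $(k/\epsilon)(2/\beta)^d$, again with $k'=k$. Relaxing a size parameter in the rejection condition goes back to Kearns and Ron [9].

Dol'nikov [5] proved that any two odd cycles in a diameter graph in $\mathbb R^3$ intersect. Bonamy, Bonnet, Bousquet, Charbit and Thomassé [3] proved an analogue for unit ball graphs, which is the geometric input to Item 1. The idea of cutting a graph around a shortest odd cycle also comes from [3] (see also [6]). Our count of pairs of cycles resembles Matoušek's argument for string graphs [10]. The birthday arguments follow [1].

**Organization.** Section 2 fixes notation. Section 3 treats the case $k'=2k$, and Section 4 treats the threshold $\tau$. The dependence on the dimension is the subject of Section 5.

## 2 Preliminaries

We scale so that $b=1$. Outside Section 4 the norm is Euclidean. Algorithms access points by their indices. As in [1], several points may share a position. Such repetitions can be removed from our lower bounds by shrinking slightly and adding to each point a tiny vector that depends only on its index.

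Let $G_\beta(X)$ be the graph on $X$ that joins points at distance greater than $1+\beta$. Put $G(X)=G_0(X)$, and let $e(X)$ be the number of edges of $G(X)$. For a graph $H$, let $\mathrm{del}_t(H)$ be the least number of vertices whose deletion makes $H$ $t$-colorable.

Thus a $(k,k')$-tester accepts when $G(X)$ is $k$-colorable, and rejects with probability at least $2/3$ when $\mathrm{del}_{k'}(G_\beta(X))>\epsilon n$. In lower bounds we allow error $1/3$ in both cases.

We rely on the following two results.

**Theorem 1 ([2])** *There is $m=\tilde O(k/\delta)$ with the following property. If every $k$-coloring of an $n$-vertex graph leaves more than $\delta n^2$ monochromatic edges, then with probability at least $2/3$ a random set of $\min(m,n)$ vertices induces a graph that is not $k$-colorable.*

**Theorem 2 ([3])** *For a finite set $X$ in Euclidean $\mathbb R^3$, no induced subgraph of $G(X)$ is a disjoint union of two odd cycles.*

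The vertex set of an odd cycle always contains an induced odd cycle. Hence, for any two odd cycles of such a graph, some edge has an end in each. This is trivially true when the cycles share a vertex.

## 3 Testing with Twice as Many Clusters Under the $L_2$ Metric

In this section constants may depend on $d$. For a sufficiently large constant $c_d\ge1$, set
$$A=\begin{cases}77& \text{if } d\le3,\ \beta\ge0,\\ c_d\,\beta^{-(d-2)/4}& \text{if } d\ge4,\ 0<\beta\le1.\end{cases}$$

**Algorithm 1 ($L_2$ metric, diameter cost, $k\ge1$, $k'=2k$)**

1. *Let $m=2\lceil 8A/\epsilon\rceil$ if $k=1$, and $m=\tilde\Theta(k^2A^2/\epsilon^2)$ otherwise. Draw a random subset of $\min(m,n)$ points of $X$.*
2. *Accept if and only if this subset is $(k,1)$-clusterable.*

Step 2 can be carried out by exhaustive search, in time independent of $n$.

**Theorem 3** *Algorithm 1 is a $(k,2k)$-tester.*

We deduce this from the next inequality, which is proved in the two subsections that follow.

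**Theorem 4** *Every finite $Y\subset\mathbb R^d$ satisfies $\mathrm{del}_2(G_\beta(Y))\le A\sqrt{e(Y)}$.*

**Proof of Theorem 3:** Clusterable sets are always accepted, so suppose $\mathrm{del}_{2k}(G_\beta(X))>\epsilon n$. For any partition $X^1,\dots,X^k$ of $X$, Theorem 4 gives
$$\epsilon n<A\sum_i\sqrt{e(X^i)}\le A\sqrt{k\textstyle\sum_i e(X^i)}.$$
Theorem 1, with $\delta=\epsilon^2/(kA^2)$, now settles the case $k>1$.

For $k=1$, put $\delta=\epsilon/(2A)$ and $s=m/2\ge4/\delta$. It suffices to find an edge of $G(X)$ between two samples, each of $s$ independent points. Call a point *heavy* if its degree in $G(X)$ is at least $\delta n$. If there are at least $\delta n$ heavy points, then with probability at least $1-2\exp(-4)$ the first sample contains one and the second contains a neighbor of it.

Otherwise, let $Y$ be the set of points that are not heavy. Then $\mathrm{del}_2(G_\beta(Y))>\epsilon n/2$, so $q=2e(Y)/n^2$ exceeds $2\delta^2$ by Theorem 4. Let $Z$ count the pairs, one point from each sample, that are edges of $G(Y)$. We have $\mathbb E Z=s^2q$, and the degree bound gives $\mathrm{Var}\,Z\le s^2q+2s^3q\delta$. By Chebyshev's inequality,
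$$\Pr[Z=0]\le\frac1{s^2q}+\frac{2\delta}{sq}\le\frac1{32}+\frac14<\frac13.\qquad\blacksquare$$

### 3.1 The case $d\le3$

By Theorem 2, this case of Theorem 4 follows from a statement about graphs.

**Lemma 1** *Let $H$ be a graph with $e$ edges in which, for any two odd cycles, some edge has an end in each. Then $\mathrm{del}_2(H)\le77\sqrt e$.*

**Proof:** Give the odd cycles weights $w_C\ge0$ of maximum total $\nu$, subject to the cycles through each vertex having total weight at most 1. Charge each ordered pair of cycles to an oriented edge that joins them. Each oriented edge receives total charge at most 1, so
$$\nu^2=\sum_{C,C'}w_Cw_{C'}\le2e.$$
By linear programming duality there are vertex weights $\ell(v)\ge0$, of total $\nu$, under which every odd cycle weighs at least 1.

Let $\gamma=1/18$, and delete the at most $\nu/\gamma$ vertices of weight greater than $\gamma$. We may assume that an odd cycle remains. Let $C$ be a lightest one, and scale the weights down so that $C$ weighs exactly 1. Give each edge $uv$ the length $(\ell(u)+\ell(v))/2\le\gamma$, and let $\mathrm{dist}$ denote distance in this graph. Every closed walk with an odd number of edges has length at least 1.

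For a vertex set $S$, put
$$Z(S,r)=\{v:\ |\mathrm{dist}(v,S)-r|\le\ell(v)/2\}.$$
Once this set is deleted, no vertex is at distance exactly $r$ from $S$, and no edge joins a vertex at distance less than $r$ to one at distance greater than $r$. If $r$ is uniform in an interval of length $\gamma$, the expected size of $Z(S,r)$ is at most $\nu/\gamma$.

Fix a vertex $p$ of $C$. Choose $r_1\in[\gamma,2\gamma]$ and $r_2\in[7\gamma,8\gamma]$ so that $Z(C,r_1)$ and $Z(\{p\},r_2)$ each have size at most $\nu/\gamma$, and delete both sets. Paths and distances continue to refer to the graph before these two deletions. The remaining vertices form three classes with no edges between them. We show that each class is bipartite.

*Class 1: $\mathrm{dist}(v,C)>r_1$.* No vertex of this class has a neighbor on $C$. By hypothesis, the class contains no odd cycle.

*Class 2: $\mathrm{dist}(v,C)<r_1$ and $\mathrm{dist}(v,p)<r_2$.* Color $v$ by the parity of the number of edges in a fixed shortest path to $p$. A monochromatic edge would give an odd closed walk of length at most $17\gamma<1$.

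*Class 3: $\mathrm{dist}(v,C)<r_1$ and $\mathrm{dist}(v,p)>r_2$.* Fix a path $Q_v$ of length at most $2\gamma$ from $v$ to a vertex $\pi(v)$ of $C$. Then $\mathrm{dist}(\pi(v),p)>5\gamma$. Properly 2-color the path $C-p$. Give $v$ the color of $\pi(v)$ plus the number of edges of $Q_v$, modulo 2.

An edge $uv$ in this class, together with $Q_u$ and $Q_v$, forms a walk $W$ of length at most $5\gamma$ from $\pi(u)$ to $\pi(v)$. The two arcs of $C$ between these vertices have different parities (one arc is trivial if the vertices coincide). The arc whose parity differs from that of $W$ has length at least $1-5\gamma$. The other arc therefore has length at most $5\gamma$, and so avoids $p$. Since it has the parity of $W$, the colors of $u$ and $v$ differ.

In all we deleted at most $3\nu/\gamma\le54\sqrt{2e}\le77\sqrt e$ vertices. ■

### 3.2 General $d$

**Definition 1** *A* fork *is a path $y,x,z$ in $G_\beta(Y)$. Its* angle *is the angle between $x-y$ and $x-z$.*

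**Lemma 2** *Let $0<\beta\le1$. If $G_\beta(Y)$ contains $j$ vertex-disjoint forks of angle at least $\theta>0$, then $e(Y)=\Omega(j^2\theta\beta^{(d-2)/2})$.*

**Proof:** Suppose no edge of $G(Y)$ joins the forks $y,x,z$ and $y',x',z'$. Put $D=\|x-y\|>1+\beta$. Since $\|x'-y\|\le1$,
$$2\langle x-y,x-x'\rangle\ge D^2-1+\|x-x'\|^2\ge2\sqrt{D^2-1}\,\|x-x'\|.$$
Let $w=(x-x')/\|x-x'\|$. The unit vector in direction $x-y$ thus has inner product at least $\sqrt{1-D^{-2}}\ge\sqrt{\beta/2}$ with $w$. The same holds for the direction $x-z$. In particular these two directions are not antipodal, and the bound holds along the shorter great-circle arc between them.

By symmetry, the arc of the second fork has inner product at most $-\sqrt{\beta/2}$ with $w$. Hence the $(\sqrt\beta/2)$-neighborhoods of the two arcs in the unit sphere are disjoint. Each has measure $\Omega(\theta\beta^{(d-2)/2})$.

It follows that at most $M=O(\theta^{-1}\beta^{-(d-2)/2})$ of the forks can be pairwise unjoined. By Turán's theorem, at least $j^2/(2M)-j/2$ pairs of forks are joined. Adding the edges inside the forks gives $e(Y)\ge j^2/(2M)$. ■

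**Proof of Theorem 4 for $d\ge4$:** Let $H_1=G_\beta(Y)$. As long as $H_j$ has a fork, choose a fork $F_j$ of largest angle $\theta_j$, and remove its three vertices to obtain $H_{j+1}$. The angles $\theta_j$ do not increase. By Lemma 2, $\theta_j\le\min(\pi,E/j^2)$, where $E=O(\beta^{-(d-2)/2}e(Y))$. Therefore
$$\sum_j\theta_j\le\int_0^\infty\min(\pi,E/t^2)\,dt=2\sqrt{\pi E}.$$

For each vertex $v$ of $F_j$, fix an edge of $F_j$ at $v$, and let $u_v$ be its unit direction. Choose a random unit vector $g$. Almost surely it is orthogonal to no edge. Delete $v$ from the original graph if $|\langle u_v,g\rangle|\le2\theta_j$. This happens with probability $O(\theta_j)$, so the expected number of deleted vertices is $O(\sqrt E)$.

Suppose that a surviving fork $y,x,z$ has $\langle x-y,g\rangle$ and $\langle x-z,g\rangle$ of opposite signs. Let $j$ be the first index for which $F_j$ contains one of its vertices, say $v$. The fork lies in $H_j$, so its angle is at most $\theta_j$. Hence both of its unit edge directions $u$ satisfy $|\langle u,g\rangle|\le\theta_j$. One of these edges is incident to $v$. It either equals the edge fixed at $v$ or forms a fork of $H_j$ with it. Thus $|\langle u_v,g\rangle|\le2\theta_j$, contradicting the survival of $v$.

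Every surviving vertex therefore lies above all its surviving neighbors in direction $g$, or below all of them. This gives a proper 2-coloring. ■

### 3.3 A Lower Bound for Testing with One Spare Cluster

**Theorem 5** *For every $d\ge4$ and $\eta>0$ there is $c>0$ such that, for all $0<\epsilon,\beta\le c$ and all sufficiently large $n$, every $(1,2)$-tester reads at least $c\,\beta^{-(d-2)/4+\eta}/\epsilon$ points.*

Put $s=d-2\ge2$ and write $\mathbb R^d=\mathbb R^2\times\mathbb R^s$. Let $M$ be a large integer, to be chosen later, and put $R=4\sqrt s\,M$ and $\omega=1/(100R)$. We prepare the proof with two lemmas. Only the first requires $s\ge2$.

**Lemma 3** *There are an odd $L\ge3$ and vectors $v_i^j\in\mathbb R^s$, for $i\in\mathbb Z_L$ and $1\le j\le M^s$, such that*
$$\|v_i^j\|\le R,\qquad\|v_{i+1}^j+v_i^j\|\le\omega,\qquad\|v_i^j-v_i^l\|\ge1\quad(j\ne l).$$

**Proof:** Place $M^s$ particles at the points of $\{3,6,\dots,3M\}^s$. One at a time, move each particle from its position $a$ to $-a$. It follows the straight segment, except that it detours along the unit sphere around any particle in its way. These spheres are disjoint, and they are connected because $s\ge2$. Throughout the motion the particles stay at least 1 apart and within distance $R$ of the origin.

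Record the positions $a_0^j,\dots,a_L^j=-a_0^j$ at times so close together that $\|a_{i+1}^j-a_i^j\|\le\omega$, with $L$ odd. Put $v_i^j=(-1)^ia_i^j$. Then $v_L^j=v_0^j$, so the indices may be read modulo $L$. ■

We regard the $v_i^j$ as vectors in $\{0\}\times\mathbb R^s$. A *polygon* is a sequence $(x_i)_{i\in\mathbb Z_L}$ in $\mathbb R^d$ with $\|x_{i+1}-x_i\|=1$ for all $i$. Let $P^*$ consist of the vertices of a regular $L$-gon of diameter 1 in $\mathbb R^2\times\{0\}$, ordered along its longest chords. Its non-consecutive vertices are at distance less than 1.

**Lemma 4** *There is $\delta_0>0$ for which the following holds. Let $(x_i)$ be a polygon whose vertices are within $\delta_0$ of the corresponding vertices of $P^*$, and let $0<r\le\delta_0$. Then there are polygons $(x_i^j)$, $1\le j\le M^s$, such that for all $i$ and $j\ne l$, with $D=\|v_i^j-v_i^l\|$:*

(a) $\|x_i^j-x_i\|\le2Rr$ *and* $|\langle x_i^j-x_i,\ x_{i\pm1}-x_i\rangle|\le(2Rr)^2$;

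(b) $\|x_i^j-x_i^l\|\le2Dr$ *and* $\|x_{i+1}^j-x_{i+1}^l\|\le2Dr$;

(c) $\|x_{i+1}^l-x_i^j\|^2\le1-D^2r^2/2$.

We call these polygons the *children* of $(x_i)$ *at scale* $r$.

**Proof:** Let $u_i=x_{i+1}-x_i$, and let $\Pi_i$ be the span of $u_{i-1}$ and $u_i$. For $P^*$ this is the plane $\mathbb R^2\times\{0\}$. Let $\xi_i^j$ be the projection of $v_i^j$ onto $\Pi_i^\perp$. For $\lambda\in[0,(2Rr)^2]^L$, define $h_i(\lambda)\in\Pi_i$ by
$$\langle h_i,u_i\rangle=\lambda_i,\qquad\langle h_i,u_{i-1}\rangle=-\lambda_{i-1},$$
and put $\Delta_i^j(\lambda)=r\xi_i^j+h_i(\lambda)$.

As $\delta_0\to0$ we have $\xi_i^j\to v_i^j$ uniformly. Also $\|h_i\|=O(r^2)$, with a constant depending only on $L$ and $R$. So for small $\delta_0$,
$$\|\Delta_i^j(\lambda)-rv_i^j\|\le\omega r,\qquad\|\Delta_{i+1}^j(\lambda)+rv_i^j\|\le2\omega r.\tag{1}$$
In particular $\|\Delta_i^j(\lambda)\|\le2Rr$. Hence, for each $j$, the continuous map
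$$\lambda\mapsto\Big(\tfrac14\|\Delta_{i+1}^j(\lambda)-\Delta_i^j(\lambda)\|^2\Big)_{i\in\mathbb Z_L}$$
sends the cube $[0,(2Rr)^2]^L$ into itself. Let $\lambda^j$ be a fixed point, which exists by Brouwer's theorem. Write $\Delta_i^j=\Delta_i^j(\lambda^j)$ and set $x_i^j=x_i+\Delta_i^j$. For all $j$ and $l$,
$$\|x_{i+1}^l-x_i^j\|^2=1-2\lambda_i^j-2\lambda_i^l+\|\Delta_{i+1}^l-\Delta_i^j\|^2.\tag{2}$$
When $j=l$ this equals 1, so each $(x_i^j)$ is a polygon. Property (a) holds by construction, and (b) follows from (1) and $D\ge1$.

By (1), the last term of (2) differs from $r^2\|v_i^j+v_i^l\|^2$ by at most $(12R\omega+9\omega^2)r^2\le0.13r^2$. The case $j=l$ of this estimate shows that $4\lambda_i^j$ differs from $4r^2\|v_i^j\|^2$ by at most the same amount. By the parallelogram law, (2) is at most $1-D^2r^2+0.26r^2$, which gives (c). ■

**Proof of Theorem 5:** Let $\rho=1/(160R)$ and $r_t=r_0\rho^t$, where $r_0\le\delta_0/(4R)$ is a small positive constant. Build a tree of depth $T$ with root $P^*$, in which each polygon at depth $t<T$ receives its children at scale $r_t$. By (a), no vertex moves more than $4Rr_0\le\delta_0$ in total, so Lemma 4 always applies. There are $N=M^{sT}$ leaves. We claim that
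$$\|x-y\|^2\le1-r_T^2/4\quad\text{whenever $x$ and $y$ are vertices of different leaves.}\tag{3}$$

If the indices of $x$ and $y$ are equal or non-consecutive, this holds for small $r_0$, because both leaves are close to $P^*$. So let the indices be $i$ and $i+1$. Suppose that the last common ancestor of the two leaves branches at scale $r$, and that they descend from its children $j\ne l$. Write $x=x_i^j+a$ and $y=x_{i+1}^l+a'$.

Over all later scales, the bounds $2Rr_t$ sum to at most $\kappa=r/40$. Hence $\|a\|,\|a'\|\le\kappa$. Moreover, each edge vector of a descendant of child $j$ is within $2\kappa$ of the corresponding edge vector of that child. Summing (a) over the later steps gives
$$|\langle a,\ x_{i+1}^j-x_i^j\rangle|\le\kappa^2+2\kappa\cdot\kappa=3\kappa^2.$$
Put $w=x_{i+1}^l-x_i^j$. By (b), $|\langle a,w\rangle|\le3\kappa^2+2Dr\kappa$. The same bound holds for $a'$, using child $l$. Now (c) gives
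$$\|y-x\|^2=\|w+a'-a\|^2\le1-\tfrac12D^2r^2+16\kappa^2+8Dr\kappa\le1-\tfrac14r^2,$$
which proves (3).

Take the largest $T$ with $r_T^2\ge32\beta$, and dilate the leaves by the factor $1+2\beta$. Each leaf becomes an odd cycle of $G_\beta$. By (3), vertices of different leaves remain at distance less than 1. We have $\rho^{-T}=\Omega(\beta^{-1/2})$, and $\log M/\log(1/\rho)\to1$ as $M\to\infty$. So a suitable $M=M(d,\eta)$ gives
$$N=\Omega(\beta^{-s/2+2\eta}).$$

We now define two random inputs. Let $p=2\epsilon L$, which is at most 1 for small $\epsilon$. Independently, each of the $n$ points is placed at a fixed vertex of the last leaf with probability $1-p$. Otherwise it is assigned to a random one of the other $N-1$ leaves, and is placed as follows.

- In the first input, each leaf chooses one random vertex, and all points assigned to the leaf are placed there. This input is $(1,1)$-clusterable.
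- In the second input, each point independently chooses a random vertex of its leaf.

In the second input, with probability $1-o(1)$ as $n\to\infty$, every vertex of these $N-1$ leaves receives more than $\epsilon n/(N-1)$ points. Making $G_\beta$ bipartite requires emptying a vertex of each leaf. The input is therefore $\epsilon$-far from $(2,1+\beta)$-clusterable.

The views of an algorithm on the two inputs can be coupled to agree until it reads two points assigned to the same leaf. With $q$ queries this has probability at most $q^2p^2/(N-1)$. Hence $q=\Omega(\sqrt N/(\epsilon L))$. ■

## 4 Testing Without Slack Under General Norms

Fix any norm on $\mathbb R^d$. For $k'\ge k$, call the pair $(k,k')$ *testable* if for every $\epsilon>0$ there is a $(k,k')$-tester for $\beta=0$ that reads a number of points independent of $n$.

Let $B$ be the *Borsuk number* of the space: the least $t$ such that every set of diameter 1 is a union of $t$ sets of smaller diameter. Let $B_{\rm fin}(h)$ be the corresponding number for finite subsets of Euclidean $\mathbb R^h$.

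**Definition 2** *Let $\tau$ be the least $t\ge1$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that every finite $Y$ with $e(Y)\le\delta|Y|^2$ satisfies $\mathrm{del}_t(G(Y))\le\epsilon|Y|$.*

### 4.1 The Threshold

**Theorem 6** *We have $\tau\le B$, and $(k,k')$ is testable if and only if $k'\ge\tau k$.*

For the lower bound, write $Y^{(k)}$ for a union of $k$ translates of $Y$ at mutual distance greater than 1.

**Lemma 5** *Suppose that $e(Y)\le\delta|Y|^2$ and that $Y^{(k)}$ is $\epsilon$-far from $(k',1)$-clusterable. Then every $(k,k')$-tester for $\beta=0$ and this $\epsilon$ reads $\Omega(\delta^{-1/4})$ points when $n$ is large.*

**Proof:** We may assume that $\delta$ is small. An input of $n$ independent random points of $Y^{(k)}$ is $\epsilon$-far from $(k',1)$-clusterable with probability $1-o(1)$.

For a second input, first draw a pool of $T=\lfloor\delta^{-1/2}/4\rfloor$ independent random points of $Y^{(k)}$. Then let each input point copy a random entry of the pool. With probability at least $1-T^2\delta\ge15/16$, no two entries in the same translate are more than 1 apart, and the input is $(k,1)$-clusterable.

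The two views can be coupled to agree until an entry of the pool is read twice. With $q$ queries this has probability at most $q^2/T$. Hence $q=\Omega(\sqrt T)$. ■

**Proof of Theorem 6:** Suppose that the property in Definition 2 fails for $t=B$. Then for some $\epsilon>0$ there are sets $Y_j$ with $e(Y_j)/|Y_j|^2\to0$ and $\mathrm{del}_B(G(Y_j))>\epsilon|Y_j|$. Translate each $Y_j$ so that a vertex of minimum degree is at the origin. The fraction of $Y_j$ outside the unit ball then tends to 0. So a subsequence of the uniform measures on the $Y_j$ converges weakly to a probability measure $\mu$.

The open set $\{(x,y):\|x-y\|>1\}$ has $\mu\times\mu$ measure 0, so the support of $\mu$ has diameter at most 1. The support can therefore be covered by $B$ open sets of diameter less than 1. Along the subsequence, these sets cover a fraction of $Y_j$ tending to 1, a contradiction.

Next let $k'\ge\tau k$, and take $\delta$ from Definition 2 for the parameter $\epsilon/2$. Suppose that $X$ has a partition into $k$ classes with at most $\delta(\epsilon n/(2k))^2$ edges inside the classes. Delete the classes of size less than $\epsilon n/(2k)$, and apply Definition 2 to the others. This shows that $\mathrm{del}_{\tau k}(G(X))\le\epsilon n$. A set that is $\epsilon$-far thus has no such partition, and Theorem 1 supplies the tester.

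Finally let $k\le k'<\tau k$. By the minimality of $\tau$, for some $\epsilon>0$ there are sets $Y$ with $e(Y)/|Y|^2$ arbitrarily small and $\mathrm{del}_{\tau-1}(G(Y))>\epsilon|Y|$. No cluster meets two translates in $Y^{(k)}$, so some translate meets at most $\tau-1$ of any $k'$ clusters. Hence $Y^{(k)}$ is $(\epsilon/k)$-far from $(k',1)$-clusterable, and Lemma 5 excludes a bounded sample. ■

### 4.2 Bounds on the Threshold

**Theorem 7** *Under the $L_2$ metric in dimension $d\ge2$,*
$$\tau\ge B_{\rm fin}(\lfloor d/2\rfloor)\ge\lfloor d/2\rfloor+1.$$
*Moreover, $\tau=2$ if and only if $d\in\{2,3\}$.*

Kahn and Kalai [8] proved that $B_{\rm fin}(h)\ge1.2^{\sqrt h}$ for large $h$, and Schramm [13] proved that $B\le(\sqrt{3/2}+o(1))^d$ under the $L_2$ metric. Thus $2^{\Omega(\sqrt d)}\le\tau\le(\sqrt{3/2}+o(1))^d$. For the worst norm the gap is much smaller.

**Theorem 8** *For $d\ge3$, every norm on $\mathbb R^d$ has $\tau=O(2^dd\log d)$, and some norm has $\tau\ge2^{d-3}+1$.*

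Both lower bounds come from the following criterion.

**Lemma 6** *Suppose that there are infinitely many $L$-point sets of diameter 1, none of which is a union of $t$ sets of smaller diameter. Suppose also that points of different sets are always at distance less than 1. Then $\tau>t$.*

**Proof:** Take $N$ of the sets and dilate their union slightly, keeping the distances between different sets below 1. The resulting set $Y$ has $e(Y)\le|Y|^2/N$ and $\mathrm{del}_t(G(Y))\ge|Y|/L$. Now let $N\to\infty$. ■

**Proof of Theorem 7:** Let $h=\lfloor d/2\rfloor$, and let $F\subset\mathbb R^h$ be a finite set of diameter 1 that requires $B_{\rm fin}(h)$ parts. By Jung's theorem we may assume that $\|x\|^2<1/2$ for all $x\in F$. For $\phi\in[0,\pi/2]$, the points $x_\phi=(x\cos\phi,x\sin\phi)$ form an isometric copy of $F$ in $\mathbb R^{2h}$. If $\phi\ne\psi$, then with $c=\cos(\phi-\psi)\in[0,1)$,
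$$\|x_\phi-y_\psi\|^2=c\,\|x-y\|^2+(1-c)(\|x\|^2+\|y\|^2)<1.$$
Lemma 6 gives the first inequality, and the regular simplex gives the second. In particular $\tau\ge2$, and $\tau\ge3$ for $d\ge4$. For $d\le3$, Theorem 4 shows that $\tau\le2$. ■

**Proof of Theorem 8:** Rogers and Zong [12] showed that a convex body $K$ can be covered by $O(d\log d)\cdot\mathrm{vol}(K-H)/\mathrm{vol}(H)$ translates of a convex body $H$. Apply this to the convex hull $K$ of a set of diameter 1, within its affine hull, with $H=-(1-1/d)K$. This gives $B=O(2^dd\log d)$, and the upper bound follows from Theorem 6.

For the lower bound, a theorem of Gerencsér and Harangi [7] provides $L=2^{d-3}+1$ points $x_1,\dots,x_L\in\mathbb R^{d-2}$ that determine only acute angles. Place their centroid at the origin. For $i<j$ define
$$f_{ij}(z)=\langle z,x_i-x_j\rangle/\|x_i-x_j\|_2^2.$$
Acuteness implies that $f_{ij}(x_j)<f_{ij}(x_l)<f_{ij}(x_i)$ for $l\ne i,j$. Hence $\alpha_{ij}=f_{ij}(x_i)$ lies in $(0,1)$, and $f_{ij}(x_j)=\alpha_{ij}-1$.

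Choose pairwise linearly independent vectors $w_1,\dots,w_L\in\mathbb R^2$. Let $g_{ij}$ be the linear functional on $\mathbb R^2$ with $g_{ij}(w_i)=\alpha_{ij}$ and $g_{ij}(w_j)=\alpha_{ij}-1$. For a small $\sigma>0$, define a norm on $\mathbb R^{d-2}\times\mathbb R^2$ by
$$\|(z,w)\|=\max\Big\{\sigma\|(z,w)\|_2,\ \max_{i<j}\sqrt{f_{ij}(z)^2+g_{ij}(w)^2}\Big\}.$$

Put $p_i(\phi)=(x_i\cos\phi,w_i\sin\phi)$. For $i<j$, the $(i,j)$ term in the norm of $p_i(\phi)-p_j(\psi)$ is the Euclidean length of
$$\alpha_{ij}(\cos\phi,\sin\phi)+(1-\alpha_{ij})(\cos\psi,\sin\psi).$$
For small $\phi$ and $\psi$, this length is 1 if $\phi=\psi$ and is less than 1 otherwise. All other terms are less than 1 at $\phi=\psi=0$, and hence for all small $\phi,\psi$. The same is true of $\|p_i(\phi)-p_i(\psi)\|$. So for small $\phi$ the sets $\{p_1(\phi),\dots,p_L(\phi)\}$ are equilateral, and they satisfy Lemma 6 with $t=L-1$. ■

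## 5 Testing in High Dimension

We return to the $L_2$ metric with $\beta=0$, and ask when the sample can have size polynomial in $d$.

**Theorem 9** *There is an absolute constant $C$ such that, if $k'\ge Cd^{5/2}2^{d/2}k$, there is a $(k,k')$-tester with a sample of size $\tilde O(dk/\epsilon)$. On the other hand, fix $1<\lambda<\sqrt2$. If $k\le k'\le\lambda^dk/2$, then every $(k,k')$-tester for $\epsilon=1/3$ reads $2^{\Omega(d)}$ points.*

**Proof:** By Jung's theorem, a $(k,1)$-clusterable set is covered by $k$ balls of radius $1/\sqrt2$. By a theorem of Rogers [11], each such ball is covered by $O(d^{5/2}2^{d/2})$ balls of diameter 1. It therefore suffices to test whether $X$ can be covered by $k$ balls of radius $1/\sqrt2$. The radius tester of [1] does this with no slack, using $\tilde O(dk/\epsilon)$ points.

For the lower bound, let $Y$ consist of the points of a fine cubic grid in the ball of diameter $\lambda$ centered at the origin. By the isodiametric inequality, a set of diameter at most 1 contains at most a $(1+o(1))\lambda^{-d}$ fraction of $Y$ as the mesh tends to 0. So $k'$ clusters cover at most a $1/2+o(1)$ fraction of $Y^{(k)}$, and this set is $(1/3)$-far from $(k',1)$-clusterable.

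If two points of the ball are more than 1 apart, the cosine of the angle between them is less than $-c$, where $c=(2-\lambda^2)/\lambda^2$. For two uniform points of the ball this has probability at most $\exp(-c^2d/2)$. Thus $e(Y)\le\exp(-c^2d/2)|Y|^2$ for a fine enough grid, and Lemma 5 completes the proof. ■
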